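# Sharp Thresholds for Seeking a Diffusing Source with a Mobile Agent in Power-Law Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

We study source seeking when the source moves. The source performs a Brownian motion with diffusivity $D$ in $\mathbb R^d$, $d\ge3$. An agent of bounded speed records Poisson detections whose rate is a bounded function of its current displacement from the source, plus a constant background. We show that either some strategy keeps returning arbitrarily close to the source with probability one, or every strategy loses it forever with probability one. For possibly multimodal fields comparable to $|z|^{-\alpha}$ at large distances, the critical exponent is $\alpha=2$ without background and $\alpha=1$ with background. At the critical exponent, the two outcomes are separated by a positive, finite source strength. For an exact inverse-square tail without background, this strength is $\kappa_dD$, where $\kappa_d$ depends only on the dimension and is at least the Hardy constant $(d-2)^2/4$. In particular, it does not depend on the agent's speed, the prior, or the field near the source. We also classify the standard three-dimensional radiation and chemical plume models.

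**Keywords:** Source Seeking, Moving Targets, Bayesian Filtering, Phase Transitions

## 1. Introduction

A robot looking for a radioactive or chemical source must steer by sparse, random detections. For a fixed source in a finite search space, Mishra et al. (2023) proved under an identifiability condition that their max probability algorithm converges to the source with probability one, even in multimodal fields. They proposed moving sources as a direction for future work.

Motion changes the question, because information about a moving source expires. In a finite space or in the plane, a diffusing source eventually comes close to an agent that simply waits. In three dimensions it need not, and the agent must learn faster than the source wanders. It is then unclear whether *any* algorithm succeeds with probability one. Recent work studies odor pursuit numerically on bounded domains (Carbone et al., 2026) and Bayesian tracking by the methods of statistical physics (McCulloch and Nahum, 2026). We know of no rigorous answer for a mobile sensor in a long-range field. Appendix A reviews further literature.

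A scaling argument suggests what to expect. At distance $r$, the source needs time $r^2/D$ to move appreciably. A detection rate $f$ above a background $b$ supplies information at a rate of about $f^2/(b+f)$. The product of these two quantities should decide the outcome. However, it is independent of $r$ in two basic cases: radiation ($f\propto r^{-2}$) without background, and a chemical diffusing in still air ($f\propto r^{-1}$) with background. We prove that both cases have a phase transition in the source's strength.

The main difficulty is to exclude every adaptive strategy when the source is weak. A single detection can concentrate part of the posterior at a very small scale, and the agent can then exploit that part. Our proof measures the posterior's concentration at all scales simultaneously. A Hardy-type inequality shows that diffusion destroys concentration faster than observations create it, wherever the agent goes.

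We make the following contributions, all for the model of Section 2.

- We determine the critical decay exponents for fields with two-sided power-law bounds, and prove that a critical strength exists at those exponents.
- For inverse-square tails without background, we prove that the critical strength is $D$ times a constant depending only on the dimension.
- For strong fields at the critical exponent, we give an algorithm that keeps moments of the tracking error bounded up to an order that is optimal within a constant factor.
- We classify the standard three-dimensional fields. Without background, a non-decaying plume in wind can be found at every strength, although its spherical average decays like radiation.

Section 2 defines the problem and Section 3 describes the algorithm. Section 4 states the results and Section 5 concludes. The proofs are in Appendices B–D.

## 2. Problem formulation

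Let $d\ge3$. The source's location $\theta_t\in\mathbb R^d$ is a Brownian motion with generator $D\Delta$, where $D>0$, and $\theta_0$ is drawn from a prior $p_0$. The agent's location $x_t$ starts at the origin and moves with speed at most $v\in(0,\infty)$. The agent observes a counting process of *detections* with intensity
$$b+f(x_t-\theta_t).$$
Here $b\ge0$ is the background rate, and the field $f:\mathbb R^d\to[0,\infty)$ is bounded and measurable. The parameters $D$, $b$ and $f$ are known. The field follows the source instantaneously. For chemical signals this is a quasi-static approximation, also used by Carbone et al. (2026).

A *strategy* is a measurable, non-anticipating rule that produces the agent's path from its detections and an independent random seed.

Let $\xi_t=\theta_t-x_t$. Since the agent's speed is bounded, $\xi_t$ cannot converge to zero. We therefore use the following notions.

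- The source is **findable** if, for every prior, some strategy achieves $\liminf_{t\to\infty}|\xi_t|=0$ almost surely.
- The source is **elusive** if, for every prior and every strategy, $|\xi_t|\to\infty$ almost surely.
- A strategy **tracks with order** $m>0$ if $\sup_{t\ge0}\mathbf E|\xi_t|^m<\infty$.

The quantity suggested by the scaling argument is
$$\sigma=\limsup_{|z|\to\infty}|z|^2h(z),\qquad h=\frac{f^2}{b+f},$$
with $h=f$ when $b=0$. Some of our results require the following assumption, which permits any number of local maxima.

**Assumption 1.** *We have $f=sf_0$ with $s>0$, and there are $\alpha>0$, $M\ge1$ and $r_1>0$ such that $|z|^{-\alpha}\le f_0(z)\le M|z|^{-\alpha}$ for $|z|\ge r_1$.*

## 3. The zoom algorithm

The algorithm operates under Assumption 1. It keeps an estimate $\widehat x$ of the source's location and a radius $r$. It halves the radius after a strong reading and doubles it otherwise. This mechanism is borrowed from quantized control (Brockett and Liberzon, 2000; Nair and Evans, 2004).

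Let $\varepsilon=(3M)^{-1/\alpha}/20$, and let $G$ be a finite $\varepsilon$-net of the ball $B(0,5)$ contained in that ball. Given hyperparameters $\Lambda\ge1$ and $r_0\ge\max\{10D\Lambda/v,\ r_1/\varepsilon\}$, set
$$\tau_r=\frac{r^2}{D\Lambda},\qquad \nu_r=Ms(r/4)^{-\alpha}.$$

**Algorithm 1** Zoom algorithm

Set $\widehat x=0$ and $r=r_0$, and repeat the following round.

1. For each $z\in G$, take time $\tau_r$ to travel straight to $\widehat x+rz$. Then count detections there for time $\tau_r$.
2. If the largest count is at least $(b+2\nu_r)\tau_r$, replace $\widehat x$ by its location and set $r'=\max\{r/2,r_0\}$. Otherwise, set $r'=2r$.
3. Take time $\tau_r$ to travel straight to $\widehat x$, and set $r=r'$.

Each trip has length at most $10r\le v\tau_r$, so the speed limit is respected.

## 4. Main results

### 4.1 General fields

Let $\alpha_c=2$ if $b=0$, and $\alpha_c=1$ if $b>0$.

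**Theorem 1.** *Suppose Assumption 1 holds. For all $D,v>0$:*

*(a) If $\alpha>\alpha_c$, the source is elusive for every $s$.*

*(b) If $\alpha<\alpha_c$, the source is findable for every $s$.*

*(c) If $\alpha=\alpha_c$, there is $s_c\in(0,\infty)$ such that the source is elusive for $s<s_c$ and findable for $s>s_c$. Changing $f_0$ on a bounded set does not change $s_c$.*

*(d) There is a constant $\kappa_d\in[(d-2)^2/4,\infty)$, depending only on $d$, such that $s_c=\kappa_dD$ whenever $b=0$ and $f_0(z)=|z|^{-2}$ outside a bounded set.*

The impossibility statements follow from a result that does not need Assumption 1. Let
$$\eta_d=\frac{2(d-2)^3}{9(5d+2)}.$$

**Theorem 2.** *Suppose that $b=0$ and $\sigma<(d-2)^2D/4$, or that $b>0$ and $\sigma<\eta_dD$. Then the source is elusive. Moreover, if the prior is uniform on a ball of radius $R$, then for every $r>0$ and every strategy,*
$$\mathbf P(|\xi_t|\le r\text{ for some }t)\le CR^{-(d-2)/2},$$
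*where $C$ depends on neither the ball nor the strategy.*

In the other direction, a strong source can be kept close at all times.

**Theorem 3.** *Let $m>0$.*

*(a) Under Assumption 1 there is $K=K(d,\alpha,M)$ with the following property. Suppose $\sigma>K^2(m+3)^2D$ and the prior has finite moments of all orders. Then, for every $v>0$, Algorithm 1 with $\Lambda=K(m+3)$ and sufficiently large $r_0$ tracks with order $m$.*

*(b) For any field and prior, no strategy tracks with order $m>\sqrt{d\sigma/((d-2)D)}$.*

Thus, for large $\sigma/D$ under Assumption 1, the best attainable order is $\Theta(\sqrt{\sigma/D})$, with constants depending on $d$, $\alpha$ and $M$.

### 4.2 Radioactive and chemical sources in three dimensions

We model unattenuated radiation by $f(z)=s/\max\{1,|z|\}^2$. For chemicals we use the three-dimensional advection–diffusion field of Vergassola et al. (2007), truncated near the source:
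$$f(z)=\frac{s}{\max\{1,|z|\}}\exp(\beta z^1-\beta'|z|),\qquad \beta'\ge\beta\ge0.$$
Here $z^1$ is the downwind coordinate and $\beta$ is proportional to the wind speed. The particles have a finite lifetime exactly when $\beta'>\beta$.

**Theorem 4.** *For $d=3$ and all $D,v>0$, these fields behave as follows.*

| Field | $b=0$ | $b>0$ |
|---|---|---|
| Radiation | threshold $s_c=\kappa_3D$ | elusive for all $s$ |
| Decaying chemical, $\beta'>\beta$ | elusive for all $s$ | elusive for all $s$ |
| Still air, $\beta'=\beta=0$ | findable for all $s$ | threshold $s_c=\Theta(\sqrt{bD})$ |
| Wind, $\beta'=\beta>0$ | findable for all $s$ | elusive for all $s$ |

## 5. Conclusion

Almost sure success in source seeking does not extend unconditionally from fixed to diffusing sources. In dimension three and higher, it depends on the far field and the background. For radiation without background, it is governed by the single ratio $s/D$.

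We have not computed $\kappa_3$, and we do not claim that it equals its lower bound $1/4$. The behavior at $s=s_c$ is also open. It would be useful to know whether versions of infotaxis or of the max probability algorithm succeed for all $s>s_c$.

## References

P. Baras and J. A. Goldstein. The heat equation with a singular potential. *Transactions of the American Mathematical Society*, 284(1):121–139, 1984.

P. Brémaud. *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

R. W. Brockett and D. Liberzon. Quantized feedback stabilization of linear systems. *IEEE Transactions on Automatic Control*, 45(7):1279–1289, 2000.

M. Carbone, L. Piro, R. A. Heinonen, L. Biferale, M. Cencini, and A. Celani. Olfactory pursuit: catching a moving odor source in complex flows. arXiv:2604.13121, 2026.

O. Hellman. On the optimal search for a randomly moving target. *SIAM Journal on Applied Mathematics*, 22(4):545–552, 1972.

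S. W. P. Kim and A. Lamacraft. Planted directed polymer: inferring a random walk from noisy images. *Physical Review E*, 2025.

A. Loisy and C. Eloy. Searching for a source without gradients: how good is infotaxis and how to beat it. *Proceedings of the Royal Society A*, 478:20220118, 2022.

E. McCulloch and A. Nahum. Bayesian tracking of a diffusing target in two and three dimensions. arXiv:2609.00144, 2026.

S. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Cambridge University Press, second edition, 2009.

V. Mishra, R. Astudillo, P. Frazier, and F. Zhang. Provably-convergent Bayesian source seeking with mobile agents in multimodal fields. 2023.

G. N. Nair and R. J. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM Journal on Control and Optimization*, 43(2):413–436, 2004.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4):1679–1706, 1994.

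V. Sidoravicius and A. Stauffer. Phase transition for finite-speed detection among moving particles. *Stochastic Processes and their Applications*, 125(1):362–370, 2015.

D. L. Snyder. Filtering and detection for doubly stochastic Poisson processes. *IEEE Transactions on Information Theory*, 18(1):91–102, 1972.

L. D. Stone, J. O. Royset, and A. R. Washburn. *Optimal Search for Moving Targets*. Springer, 2016.

M. Vergassola, E. Villermaux, and B. I. Shraiman. 'Infotaxis' as a strategy for searching without gradients. *Nature*, 445:406–409, 2007.

## Appendix A. Additional related work

Our observation model comes from the olfactory search literature (Vergassola et al., 2007; Loisy and Eloy, 2022; Mishra et al., 2023), which mostly considers fixed sources. The closest model is that of Carbone et al. (2026), who compute pursuit policies for a moving source on a periodic planar domain. Permanent escape cannot occur there.

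Search theory provides optimality conditions and algorithms for allocating effort against a moving target (Hellman, 1972; Stone et al., 2016). In its basic model, a detection ends the search. In ours, a detection may come from far away or from the background, so the agent must combine many of them adaptively.

In statistical physics, Kim and Lamacraft (2025) and McCulloch and Nahum (2026) study transitions in the inference of a random walk from spatially distributed noisy measurements. Our agent has one sensor and must choose where to put it. Sidoravicius and Stauffer (2015) prove a transition for a target that deliberately evades infinitely many randomly moving sensors.

The constant $(d-2)^2/4$ is optimal in Hardy's inequality. It is also the critical coefficient for the heat equation with an inverse-square potential (Baras and Goldstein, 1984). Lemma 4 below is an analogue in which the singularity may be placed adaptively. Lemma 1 uses the smoothness of $L^q$ norms, a standard tool for vector-valued martingales (Pinelis, 1994). The minorization and drift arguments follow the usual methods for Markov chains (Meyn and Tweedie, 2009).

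## Appendix B. Posterior distribution

For a finite positive measure $\mu$, let $P_u\mu=g_u*\mu$, where
$$g_u(z)=(4\pi u)^{-d/2}e^{-|z|^2/(4u)}.$$
The source's transition operator over time $t$ is $P_{Dt}$.

Let $\mathcal F_t$ be generated by the seed and the detections up to time $t$, and let $p_t$ be the conditional law of $\theta_t$ given $\mathcal F_t$. For a function $\varphi$, write $\varphi_t(\theta)=\varphi(x_t-\theta)$. Let $\bar f_t=\int f_t\,dp_{t-}$.

By Bayes' rule for counting processes (Snyder, 1972; Brémaud, 1981), detections have $\mathcal F_t$-intensity $b+\bar f_t$, and $p_t$ is the normalization of
$$\rho_t(A)=\widetilde{\mathbf E}\Big[\mathbf 1\{\widetilde\theta_t\in A\}\,e^{-\int_0^tf_u(\widetilde\theta_u)\,du}\prod_{t_i\le t}\big(b+f_{t_i}(\widetilde\theta_{t_i})\big)\Big].$$
Here $\widetilde\theta$ is an independent copy of the source. The detection times $t_i$ and the agent's path are held fixed in the expectation.

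The next lemma bounds the concentration that observations can create.

**Lemma 1.** *Let $2\le q<\infty$. Take $\varphi=f$ or, if $b>0$, $\varphi=(q-1)f^2/(2b)$. For every strategy and all $T,u>0$,*
$$\mathbf E\|P_up_T\|_q\le\|P_{u+DT}p_0\|_q+\int_0^T\mathbf E\|P_{u+D(T-t)}(\varphi_tp_t)\|_q\,dt, \tag{1}$$
$$\mathbf E\|P_up_T\|_q\le e^{T\|f\|_\infty}\|P_{u+DT}p_0\|_q. \tag{2}$$

**Proof** For $t\le T$, let
$$Y_t=P_{u+D(T-t)}p_t,\qquad Z_t=P_{u+D(T-t)}(f_tp_{t-}).$$
By the Markov property, $P_{u+D(T-t)}\rho_t$ is absolutely continuous between detections, with derivative $-P_{u+D(T-t)}(f_t\rho_t)$. Hence $Y'=\bar fY-Z$ between detections. At a detection, $Y$ jumps to $(bY+Z)/(b+\bar f)$.

Since $\|Y_t\|_q\le\|g_u\|_q$, compensating the jumps gives $\mathbf E\|Y_t\|_q=\|Y_0\|_q+\int_0^t\mathbf E\,\mathcal D_{t'}\,dt'$, where
$$\mathcal D=\|bY+Z\|_q-b\|Y\|_q-\frac{\int Y^{q-1}Z}{\|Y\|_q^{q-1}}.$$
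Both $Y$ and $Z$ are nonnegative, so $\mathcal D\le\|Z\|_q$. This proves (1) for $\varphi=f$. Since $Z\le\|f\|_\infty Y$, Grönwall's inequality gives (2).

Now let $b>0$ and $\psi(\lambda)=\|bY+\lambda Z\|_q$, so that $\mathcal D=\psi(1)-\psi(0)-\psi'(0)$. For $\lambda\in[0,1]$, differentiation and Hölder's inequality give
$$\psi''(\lambda)\le(q-1)\frac{\int(bY+\lambda Z)^{q-2}Z^2}{\psi(\lambda)^{q-1}}\le(q-1)\frac{\|Z\|_q^2}{b\|Y\|_q}.$$
Let $W=P_{u+D(T-t)}(f_t^2p_t)$. By Cauchy–Schwarz, $Z^2\le YW$ pointwise, and therefore $\|Z\|_q^2\le\|Y\|_q\|W\|_q$. Taylor's theorem gives $\mathcal D\le(q-1)\|W\|_q/(2b)$, as required. ∎

## Appendix C. Threshold analysis

We first show that the source is always either findable or elusive. We then prove Theorems 2 and 3, and deduce Theorem 1. The letters $c$ and $C$ denote positive constants that may change from line to line.

### C.1 A zero–one law

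Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the source's path up to time $t$. Write $\mathbf P_w^\Pi$ for the law of $\xi$ under strategy $\Pi$ when $\xi_0=w$.

**Lemma 2.** *Let $T$ be a $\mathcal G_t$-stopping time. On $\{T<\infty\}$ there are a strategy $\Pi$ and a point $y$, both determined by $\mathcal G_T$, such that $|y|\le|\xi_T|+v$ and, for every measurable set of paths $E$,*
$$\mathbf P\big(\xi_{T+1+\cdot}\in E\mid\mathcal G_T\big)\ge e^{-b-\|f\|_\infty}\int g_D(w-y)\,\mathbf P_w^\Pi(E)\,dw.$$

**Proof** If there is no detection in $(T,T+1]$, the agent reaches a location $x'$ and continues with a strategy $\Pi$, both determined by $\mathcal G_T$. Given $\mathcal G_T$ and the source's path, this happens with probability at least $e^{-b-\|f\|_\infty}$. Take $y=\theta_T-x'$ and apply the strong Markov property of the source. ∎

**Lemma 3.** *The following are equivalent.*

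*(i) The source is findable.*

*(ii) There is $r>0$ such that, for every prior, some strategy comes within distance $r$ of the source with probability greater than $1/2$.*

*(iii) The source is not elusive.*

*Whether they hold is unaffected by changing $f$ on a bounded set.*

**Proof** Clearly (i) implies (ii), for every $r$.

Assume (ii). We concatenate attempts of deterministic duration at least one. Each attempt ignores earlier data and takes as its prior the unconditional law of $\xi$ at its starting time. It runs long enough to come within distance $r$ with probability at least $1/2$. Infinitely many attempts then succeed with probability at least $1/2$, which proves (iii).

Assume (iii). Fix a prior and a strategy for which $\liminf|\xi_t|<\infty$ with positive probability, and let $E=\{\liminf|\xi_t|=0\}$. For $r>0$, let $T_n$ be the first time $t\ge n$ with $|\xi_t|\le r$. By Lemma 2, for $n\ge k$ and $\delta>0$,
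$$\mathbf P(|\xi_t|\le\delta\text{ for some }t\ge k\mid\mathcal G_{T_n})\ge c(r,\delta)>0\quad\text{on }\{T_n<\infty\}.$$
By Lévy's zero–one law, the left side converges to the indicator of its event as $n\to\infty$. Since $k$, $r$ and $\delta$ are arbitrary, $E$ holds almost surely on $\{\liminf|\xi_t|<\infty\}$. Hence $\mathbf P(E)>0$.

Now take $r=1$. Almost surely on $E$, all $T_n$ are finite and $\mathbf P(E^c\mid\mathcal G_{T_n})\to0$. Apply Lemma 2 to the shift-invariant event $E^c$, noting that $|y|\le1+v$. It follows that, for every $R$,
$$\inf_\Pi\int_{B(0,R)}\mathbf P_w^\Pi(E^c)\,dw=0.$$
Given a prior with a density, discard the set where either $|w|$ or the density exceeds $R$. Its mass vanishes as $R\to\infty$. Thus $\sup_\Pi\mathbf P(E)=1$ for every prior with a density.

Finally, start from any prior and concatenate attempts again. Before attempt $n$, stand still for one time unit, so that the law of $\xi$ has a density. Then run a strategy with $\mathbf P(E)>1-2^{-n}$ for a deterministic time, long enough to come within distance $1/n$ with probability at least $1-2^{-n}$. The Borel–Cantelli lemma gives (i).

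For the last statement, suppose two fields agree outside $B(0,r)$. Under any strategy, the two searches can be coupled to coincide until $|\xi_t|\le r$. Thus (i) for one field implies (ii) for the other. ∎

### C.2 Weak sources escape

Let $\mathcal E$ be the class of functions
$$e(z)=\int_0^\infty\!\!\int\exp\Big(-\frac{|z-a|^2}{4u}\Big)\,\lambda_u(da)\,\frac{du}{4u^2},$$
where $(\lambda_u)$ is a measurable family of probability measures. This class is closed under translations and reflections. It contains $|z|^{-2}$, obtained by taking $\lambda_u=\delta_0$.

Fix $q\in[2,\infty)$ such that $A=d/2-d/q>1$, and let $\gamma=(A-1)/2$. We measure concentration by
$$\Phi(\mu)=\int_0^\infty t^\gamma\|P_t\mu\|_q\,dt,\qquad\Gamma(\mu)=\int_0^\infty t^{\gamma-1}\|P_t\mu\|_q\,dt.$$
The next lemma compares the effects of diffusion and of observation on these quantities.

**Lemma 4.** *For every finite positive measure $\mu$ and every $e\in\mathcal E$,*
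$$\int_0^\infty\Gamma(P_{Dt}\mu)\,dt=\frac{\Phi(\mu)}{D\gamma},\qquad\Phi(e\mu)\le\frac{\Gamma(\mu)}{4\gamma}.$$

**Proof** By Tonelli's theorem, the first integral equals
$$\frac1D\int_0^\infty\|P_w\mu\|_q\int_0^wu^{\gamma-1}\,du\,dw,$$
which gives the identity.

For the inequality, let $k(z)=\exp(-|z-a|^2/(4u))$ and $1/w=1/t+1/u$. Completing the square gives
$$P_t(k\mu)(x)=\Big(\frac wt\Big)^{d/2}\exp\Big(-\frac{|x-a|^2}{4(t+u)}\Big)\,(P_w\mu)\Big(\frac wtx+\frac wua\Big).$$
Bounding the exponential by one and changing variables, we obtain $\|P_t(k\mu)\|_q\le(w/t)^A\|P_w\mu\|_q$. This bound does not depend on $a$.

Since $du/u^2=dw/w^2$, Minkowski's inequality gives
$$\|P_t(e\mu)\|_q\le\frac{t^{-A}}4\int_0^tw^{A-2}\|P_w\mu\|_q\,dw.$$
Multiply by $t^\gamma$ and integrate. Because $A-\gamma-1=\gamma$, we have $\int_w^\infty t^{\gamma-A}dt=w^{-\gamma}/\gamma$, and the inequality follows. ∎

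**Lemma 5.** *Suppose that, for some $e\in\mathcal E$, one of the following holds outside a bounded set:*

*(i) $f\le\sigma'e$, with $\sigma'<(d-2)^2D/4$;*

*(ii) $b>0$ and $f^2\le b\sigma'e$, with $\sigma'<\eta_dD$.*

*Then the conclusions of Theorem 2 hold.*

**Proof** Suppose first that the bound holds everywhere.

In case (i), take $\varphi=f$ and choose $q$ so large that $A>1$ and $\sigma'<(A-1)^2D$. In case (ii), take $q=6d/(d-2)$ and $\varphi=(q-1)f^2/(2b)$. Then $A-1=(d-2)/3$ and $(q-1)\eta_d/2=(A-1)^2$. In both cases,
$$\varphi\le4\gamma^2D\,\vartheta\,e\qquad\text{for some }\vartheta<1.$$

Let $p_0$ be uniform on a ball of radius $R$. For $R=1$ we have $\|P_tp_0\|_q\le C\min\{1,t^{-A}\}$, so $\Phi(p_0)<\infty$. In general, scaling gives
$$\Phi(p_0)=CR^{2\gamma+2-d+d/q}=CR^{-(d-2)/2}.$$

Fix $T_*<\infty$ and let $J=\int_0^{T_*}\mathbf E\,\Gamma(p_T)\,dT$. This is finite by (2) and Lemma 4. Multiply (1) by $u^{\gamma-1}$ and integrate over $u>0$ and $T\le T_*$. Since $e_t\in\mathcal E$ wherever the agent is, the two parts of Lemma 4 yield
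$$J\le\frac{\Phi(p_0)}{D\gamma}+\frac1{D\gamma}\int_0^{T_*}\mathbf E\,\Phi(\varphi_tp_t)\,dt\le\frac{\Phi(p_0)}{D\gamma}+\vartheta J.$$
Thus $J\le CR^{-(d-2)/2}$, uniformly in $T_*$ and in the strategy.

For $u\in[1,2]$, we have $P_u\mu\ge c_r\,\mu(B(x,r))$ throughout $B(x,r)$. Hence $\mu(B(x,r))\le C_r\Gamma(\mu)$ for all $x$. Taking $\mu=p_t$ and $x=x_t$ gives
$$\mathbf E\int_0^\infty\mathbf 1\{|\xi_t|\le r\}\,dt\le C_rR^{-(d-2)/2}. \tag{3}$$
After the first time that $|\xi_t|\le r$, the source stays within distance one of its current location for one time unit with probability at least $c$. In that case $|\xi|\le r+v+1$ during that unit. Applying (3) with radius $r+v+1$ proves the probability bound.

If the hypothesis holds only outside a bounded set, enlarge $r$ so that $B(0,r)$ contains that set in its interior, and replace $f$ by zero on the set. This does not change the probability of ever coming within distance $r$.

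For large $R$ that probability is less than one, so the source is not findable. By Lemma 3, it is elusive. ∎

**Proof of Theorem 2** Apply Lemma 5 with $e(z)=|z|^{-2}$ and $\sigma'$ slightly larger than $\sigma$. When $b>0$, finiteness of $\sigma$ implies $f(z)\to0$ as $|z|\to\infty$, so $\limsup|z|^2f(z)^2/b=\sigma$. ∎

### C.3 Tracking strong sources

Consider a round of Algorithm 1 that starts with the source at $\theta$. Let
$$y=\theta-\widehat x,\qquad U=\max\{r,|y|^2/r\}.$$
Primes denote the values at the end of the round. Let $\Delta$ be the source's largest displacement from $\theta$ during the round.

**Lemma 6.** *Under Assumption 1 there is $K=K(d,\alpha,M)\ge1$ with the following property. If $k\ge1$, $\Lambda=Kk$, $\sigma>D\Lambda^2$, and $r_0$ is sufficiently large, then, conditionally on the full history at the start of any round,*
$$\mathbf E[(U')^k]^{1/k}\le0.9\,U+r_0.$$

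**Proof** Constants in this proof depend only on $d$, $\alpha$ and $M$. We have $\nu_r\ge f(z)$ for $|z|=r\ge r_1$. Hence the limit of $r^2\nu_r^2/(b+\nu_r)$, which exists in $[0,\infty]$, is at least $\sigma$. Choose $r_0$ so that
$$\tau_r\nu_r^2/(b+\nu_r)\ge\Lambda\qquad\text{for }r\ge r_0.$$

Call the round *good* if the following three events occur.

1. $\Delta\le\varepsilon r$.
2. Every sampling point farther than $r/4+\varepsilon r$ from $\theta$ has a count below the threshold.
3. Every sampling point at distance between $2\varepsilon r$ and $4\varepsilon r$ from $\theta$ has a count that reaches the threshold.

The round lasts $(2|G|+1)\tau_r$, so
$$\mathbf P(\Delta>xr)\le Ce^{-c\Lambda x^2}\qquad(x>0). \tag{4}$$
Given a source path with $\Delta\le\varepsilon r$, the counts are Poisson. The points in event 2 have rate at most $b+\nu_r$. Those in event 3 have rate at least $b+s(5\varepsilon r)^{-\alpha}=b+3\nu_r$. By Chernoff's bound, each of these counts falls on the wrong side of the threshold with probability at most $\exp(-\tau_r\nu_r^2/(6(b+\nu_r)))$. Hence the round is good except with probability $Ce^{-c\Lambda}$.

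Suppose the round is good. If some count reaches the threshold, then $|y'|\le r/4+2\varepsilon r\le r'$. Therefore $U'=r'\le\max\{U/2,r_0\}$.

If no count reaches it, then $|y|>4r$. Otherwise, a point at distance $3\varepsilon r$ from $\theta$ would lie in $B(\widehat x,5r)$, and its nearest sampling point would contradict event 3. Thus $U=|y|^2/r>16r$ and $|y'|\le5|y|/4$. Since $r'=2r$, we get $U'\le\max\{U/8,\,25U/32\}\le0.8\,U$.

In every round, $|y'|\le|y|+5r+\Delta\le\sqrt{Ur}\,(6+\Delta/r)$ and $r/2\le r'\le2r$. Hence $U'\le2(6+\Delta/r)^2U$. By (4), $\mathbf E[(\Delta/r)^{4k}]^{1/(4k)}\le C\sqrt{k/\Lambda}\le C$. The Minkowski and Cauchy–Schwarz inequalities now give
$$\mathbf E[(U')^k]^{1/k}\le0.8\,U+r_0+CU\big(Ce^{-c\Lambda}\big)^{1/(2k)}.$$
The last term is at most $Ce^{-cK/2}U$, which is at most $0.1\,U$ for large $K$. ∎

**Proof of Theorem 3** (a) Apply Lemma 6 with $k=m+3$. Divide the rounds into *excursions*: a new one begins at the first round and at every round with $U\le20r_0$. Let $S$ be the sum of $U+\Delta$ over the rounds of an excursion.

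When $U>20r_0$, Lemma 6 gives $\mathbf E[(U')^k]^{1/k}\le0.95\,U$. Also $\mathbf E[\Delta^k]^{1/k}\le CU$ by (4). Summing a geometric series with Minkowski's inequality, we find that an excursion starting with value $U$ satisfies $\mathbf E[S^k]\le CU^k$, conditionally on the past. This bound is uniform for all excursions after the first. For the first, it has finite mean by the assumption on the prior.

An excursion lasts at most $CS^2$, satisfies $|\xi_t|\le6S$ throughout, and has $S\ge r_0$. All rounds start at multiples of $t_0=(2|G|+1)\tau_{r_0}$. Decomposing according to the start of the excursion that contains $t$,
$$\mathbf E|\xi_t|^m\le\sum_{jt_0\le t}\mathbf E\big[(6S)^m;\ \text{an excursion starts at }jt_0,\ CS^2\ge t-jt_0\big].$$
Since $k=m+3$, Markov's inequality bounds term $j$ by $C(1+t-jt_0)^{-3/2}$. The sum is therefore bounded uniformly in $t$.

(b) Fix $\sigma'>\sigma$ and $\lambda>0$, and let $\zeta$ be an independent standard Gaussian vector. Define a law $\mathbf Q$ under which the source has the additional drift $\lambda\zeta/(2\sqrt{1+t})$, and detections arrive at rate $b$ independently of the source.

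We have $f-b\log(1+f/b)\le h$, where the left side means $f$ if $b=0$. The change-of-measure formulas for Brownian motion and counting processes therefore bound the relative entropy on $[0,T]$ by
$$H_T:=\mathrm{KL}(\mathbf Q\,\|\,\mathbf P)\le\frac{d\lambda^2}{16D}\log(1+T)+\int_0^T\mathbf E_{\mathbf Q}\,h(-\xi_t)\,dt.$$

Under $\mathbf Q$, $\xi_t$ is an independent translate of an isotropic Gaussian vector whose variance per coordinate is at least $\lambda^2t$ for large $t$. Translation can only decrease the Gaussian mean of $|z|^{-2}$, which equals $1/(d-2)$ for a standard Gaussian. Since $h$ is bounded, and $h(z)\le\sigma'|z|^{-2}$ outside a ball,
$$\mathbf E_{\mathbf Q}\,h(-\xi_t)\le\frac{\sigma'}{(d-2)\lambda^2t}+Ct^{-d/2}$$
for large $t$. Optimizing $\lambda$ gives $H_T\le C+(m'/2)\log T$ for $T\ge1$, where $m'=\sqrt{d\sigma'/((d-2)D)}$.

Let $E_T=\{|\xi_T|\ge\sqrt T/\log T\}$, so that $\mathbf Q(E_T)\to1$. The data processing inequality gives
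$$H_T\ge\mathbf Q(E_T)\log\frac1{\mathbf P(E_T)}-\log2.$$
Thus $\mathbf P(E_T)\ge T^{-m'/2-o(1)}$, and $\mathbf E|\xi_T|^m\ge T^{(m-m')/2-o(1)}$. Choosing $\sigma'$ so that $m'<m$ finishes the proof. ∎

### C.4 The critical strength

**Proof of Theorem 1** Under Assumption 1, $\sigma=0$ if $\alpha>\alpha_c$, and $\sigma=\infty$ if $\alpha<\alpha_c$. Theorem 2 gives (a). By Fatou's lemma, a source that can be tracked from some prior is not elusive. Hence Theorem 3(a) and Lemma 3 give (b).

Let $\alpha=\alpha_c$. Then $\sigma\in[s,Ms]$ if $b=0$, and $\sigma\in[s^2/b,\,M^2s^2/b]$ if $b>0$. The same results show that the source is elusive for small $s$ and findable for large $s$.

Findability is monotone in $s$. An agent facing strength $s'>s$ can keep each detection with probability $s/s'$ and add artificial detections at rate $b(1-s/s')$. This reproduces the observations at strength $s$. Let $s_c$ be the infimum of the findable strengths. Part (c) now follows from Lemma 3.

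For (d), multiply all lengths by $v/D$ and all times by $v^2/D$. In the new units, the diffusivity and the speed limit both equal one, and the field equals $(s/D)|z|^{-2}$ outside a bounded set. By Lemma 3, its values on that set are irrelevant. Thus $s_c=\kappa_dD$, where $\kappa_d$ is the critical strength for $D=v=1$ and $f_0(z)=\min\{1,|z|^{-2}\}$. Theorem 2 gives $\kappa_d\ge(d-2)^2/4$. ∎

## Appendix D. Chemical plumes in wind

Only the last row of Theorem 4 needs new arguments. In the next two lemmas, $d=3$, $\beta>0$, and
$$f(z)=\frac{s}{\max\{1,|z|\}}\,e^{-\beta(|z|-z^1)}.$$
The average of $f$ over the sphere of radius $r$ is asymptotic to $s/(2\beta r^2)$, but the signal is concentrated in a narrow wake. We write $z=(z^1,z^\perp)$ and $\mathbf n=(1,0,0)$.

**Lemma 7.** *If $b>0$, the source is elusive for every $s$.*

**Proof** Let $|z|\ge R\ge1$. We have $\big|z-|z|\mathbf n\big|^2=2|z|(|z|-z^1)$. Hence, for $|z|\le\ell\le|z|+\sqrt{|z|}$,
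$$\frac{|z-\ell\mathbf n|^2}{2\ell}\le2(|z|-z^1)+1.$$
Integrating over these values of $\ell$ shows that
$$f(z)^2\le C\int_R^\infty\ell^{-5/2}\exp\Big(-\frac{\beta|z-\ell\mathbf n|^2}{2\ell}\Big)\,d\ell.$$
With the substitution $\ell=2\beta u$, the right side is at most $CR^{-1/2}e(z)$, where $e\in\mathcal E$ is given by $\lambda_u=\delta_{2\beta u\mathbf n}$. For large $R$, Lemma 5(ii) applies. ∎

**Lemma 8.** *If $b=0$, the source is findable for every $s>0$ and $v>0$.*

**Proof** The agent alternates between bisecting the downwind coordinate and relocating the wake. Say that an estimate $\widehat x$ is *valid at scale $\ell$* if
$$|\theta^1-\widehat x^1|\le\ell,\qquad|\theta^\perp-\widehat x^\perp|\le\ell^{0.55},\qquad|x-\widehat x|\le4\ell.$$
For large $\ell$, we construct a stage that turns a valid estimate at scale $\ell$ into one at scale $3\ell/4$, except with probability $Ce^{-c\sqrt{\log\ell}}$. Time is measured from the start of the stage, and $L=(\log\ell)^{1/4}$.

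*The stage.* A *sweep* of a plane $\{x^1=a\}$ consists of consecutive slots of length $2\ell$. In the slot starting at time $t$, the agent independently picks a uniform point in the disc of radius $2L\sqrt t$ about $(a,\widehat x^\perp)$. It takes time $\ell$ to travel there and then stays for time $\ell$. The stage has two sweeps.

1. During $[\ell^{1.2},\ell^{1.3}]$, sweep the plane $a=\widehat x^1$. The new downwind estimate will be $\widehat x^1-\ell/2$ if there is a detection, and $\widehat x^1+\ell/2$ otherwise.
2. During $[\ell^{1.5},\ell^{1.6}]$, sweep the plane $a=\widehat x^1+2\ell$, still using the old estimate. End the stage at the first detection, or at time $\ell^{1.6}$ if there is none. The new crosswind estimate is the agent's final $x^\perp$.

Trips within slots have length $O(L\ell^{0.8})$, and trips to the planes have length $O(\ell)$. The speed limit is therefore respected for large $\ell$.

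*Exceptional events.* The Brownian maximal inequality on dyadic intervals shows that, except with probability $C(\log\ell)e^{-cL^2}$,
$$|\theta_t-\theta_0|\le L\sqrt t\le\ell^{0.9}\qquad\text{for all }t\in[\ell^{1.2},\ell^{1.6}]. \tag{5}$$
Also, except with probability $s\ell^{1.6}e^{-\beta\ell^{0.01}}$, every detection occurs at a displacement $z=x-\theta$ satisfying
$$|z|-z^1\le\ell^{0.01}. \tag{6}$$

*A sweep downwind of the source detects it.* Condition on a source path satisfying (5), and suppose that $a-\theta_t^1\in[\ell/8,4\ell]$ throughout a sweep. The detection rate is then at most $C/\ell$. It is at least $c/\ell$ when $|x^\perp-\theta^\perp|\le\sqrt\ell$.

At each instant of the stay in the slot starting at $t$, this last event has probability $\ell/(4L^2t)$, because the sampling disc contains the disc of radius $\sqrt\ell$ about $\theta^\perp$. The integrated rate during the stay is thus at most $C$ and has mean at least $c\ell/(L^2t)$. So the slot yields a detection with probability at least $c\ell/(L^2t)$.

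The stays are conditionally independent, and the sum of $\ell/t$ over the slots is at least $c\log\ell$. Hence the sweep has no detection with probability at most $e^{-c\sqrt{\log\ell}}$.

*The new estimate is valid.* Exclude all of the failures above. If the first sweep has a detection, (6) gives $\theta^1\le\widehat x^1+\ell^{0.01}$ at that time. By (5), at the end of the stage,
$$\theta^1-\widehat x^1\in[-\ell-\ell^{0.9},\ 3\ell^{0.9}].$$
If it has no detection, then $\theta_0^1>\widehat x^1-\ell/5$, since otherwise the bound for downwind sweeps would apply. At the end of the stage, we then have
$$\theta^1-\widehat x^1\in[-\ell/5-\ell^{0.9},\ \ell+\ell^{0.9}].$$
In both cases, the new downwind error is at most $3\ell/4$.

The second sweep satisfies $a-\theta_t^1\in[\ell/8,4\ell]$, so it ends with a detection. At that moment, (6) gives
$$|z^\perp|^2=(|z|-z^1)(|z|+z^1)\le9\ell^{1.01}\le(3\ell/4)^{1.1}.$$
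The agent is also within $5\ell/2$ of the new estimate. That estimate is therefore valid at scale $3\ell/4$.

*Iteration.* Let $\ell_j=\ell_0(4/3)^j$. Choose $\ell_0$ so large that the failure probabilities at all these scales sum to less than $1/4$. For any prior, the estimate $\widehat x=0$ is valid at scale $\ell_j$ with probability at least $3/4$ if $j$ is large. Running the stages from $\ell_j$ down to $\ell_0$ brings the agent within $6\ell_0$ of the source with probability greater than $1/2$. Since $\ell_0$ does not depend on the prior, Lemma 3 shows that the source is findable. ∎

**Proof of Theorem 4** The radiation row is Theorem 1 with $\alpha=2$. A decaying chemical has $\sigma=0$, so Theorem 2 applies. The still-air row is Theorem 1 with $\alpha=1$. There $\sigma=s^2/b$ when $b>0$, so Theorems 2 and 3(a), together with Lemma 3, place $s_c^2/(bD)$ between two absolute positive constants. Lemmas 7 and 8 give the last row. ∎
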